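# How Much Data Closes the Gap Between Federated and Centralized Learning? A Sharp Exchange Rate for Gaussian Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2026) argue from PAC-Bayesian bounds that Federated Learning (FL) can catch up with centralized learning only by acquiring more data, and that enlarging clients is cheaper than recruiting new ones. We determine how much data is needed in binary classification with standard Gaussian features, a linear teacher and a known symmetric monotone link. The answer depends on one constant $\kappa$ of the link, equal to $\pi\ln 2\approx2.18$ for noiseless labels. Clients of sizes $m_1\ge\dots\ge m_n$ have effective sample size $m_1+(m_2+\dots+m_n)/\kappa$.

If this exceeds a large $N$ by a fixed factor, FL can match every centralized algorithm that uses $N$ samples, in every dimension and at every teacher, up to an arbitrarily small additive error. Each client sends a bounded number of vectors, and the coordinator's computation is unrestricted. If it falls short of $N$ by a fixed factor and the link is log-concave, there is a hypothesis class on which a constant gap remains for every protocol using $o(N^2)$ bits. The worst-case costs of enlarging clients and of adding clients are, respectively, a harmonic and an arithmetic mean of the same numbers.

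## 1 INTRODUCTION

In FL, clients train a common model by exchanging updates and keep their samples (McMahan et al., 2017). The result often generalizes worse than a model trained on the pooled data. Chen et al. (2026) study this gap by comparing PAC-Bayesian bounds for federated and centralized SGD. They conclude that a gap exists at equal resources, that more rounds or larger models do not remove it, and that more data does. They also conclude that new data is better placed at existing clients than at new ones.

These conclusions concern the difference between two upper bounds for particular algorithms. They leave open whether a better protocol avoids the gap, and whether FL with more data reaches the actual error of a centralized learner. Their gap-closing result also sends the amount of data to infinity, so it gives no price.

We therefore ask: ***How much data does FL need in order to match whatever a centralized learner can do with $N$ samples?*** The centralized learner may use any architecture, any prior knowledge and any amount of computation. For a linear teacher with Gaussian features, we find that a sample held by another client is worth, in the worst case, exactly $1/\kappa$ of a local sample.

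Our contributions, all within this data model, are as follows.

1. We show that every centralized algorithm can be matched, up to a small additive error, once the effective sample size is $(1+\eta)N$. The guarantee holds at every teacher and in every dimension, with no assumption on the hypothesis class.
2. For log-concave links, we show that effective sample size $(1-\eta)N$ does not suffice for any protocol with $o(N^2)$ bits. With noiseless labels, the centralized error can vanish while the federated error stays near $1/2$.
3. We obtain the exact worst-case cost of both gap-closing strategies of Chen et al., and prove their ordering.

## 2 RELATED WORKS

### 2.1 Studies that Compare Federated Learning with Centralized Learning

Liu and Ihler (2014) relate the loss of one-shot aggregation to statistical curvature. Schnoor et al. (2026) compute high-dimensional test errors for a federated least-squares method. Arjevani and Shamir (2015) and Woodworth et al. (2021) study the rounds needed for convex objectives. These works fix an estimator or an optimization problem, whereas our benchmark is an arbitrary centralized algorithm.

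### 2.2 Communication Lower Bounds

Duchi et al. (2014) and Braverman et al. (2016) bound the communication needed for statistical estimation. Dudeja and Hsu (2024) and Garg et al. (2026) prove communication or memory bounds for planted problems. Those results determine orders of growth. Our question concerns the leading constant of the sample size.

### 2.3 Exact Errors for Gaussian Features

For priors with i.i.d. coordinates and sample size proportional to dimension, Barbier, Krzakala et al. (2019) compute the optimal centralized error. Celentano et al. (2020) show that approximate message passing (AMP; Rangan, 2011) is optimal among first-order methods in that regime. Berthier et al. (2020) analyze AMP with non-separable Lipschitz denoisers. Plan and Vershynin (2013) treat arbitrary classes, with bounds in terms of Gaussian width.

The number $\pi\ln2$ already occurs in work on sparse superposition codes, as the ratio between capacity and the AMP threshold on a noiseless binary channel (Barbier, Dia and Macris, 2019). That calculation concerns one family of priors and one decoder. We prove that no hypothesis class costs FL a larger factor, and that no low-communication protocol guarantees a smaller one.

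Our proofs borrow four ideas:

- Gaussian conditioning, from Bolthausen (2014) and Bayati and Montanari (2011).
- The Hamilton–Jacobi view of inference, from Mourrat (2021).
- Decorrelation by a little side information, from Montanari (2008) and Eldan (2020).
- The near-normality of random projections, from Diaconis and Freedman (1984).

Appendix A summarizes the comparison.

## 3 PRELIMINARIES

### 3.1 Generalization Error

A teacher is a unit vector $\theta\in\mathbb R^d$. A sample $(x,y)$ has $x\sim\mathcal N(0,I_d)$ and $y\in\{\pm1\}$, with
$$\mathbb P(y=1\mid x)=F(\theta\cdot x).$$
The link $F:\mathbb R\to[0,1]$ is known, nondecreasing and nonconstant, and $F(-u)=1-F(u)$. Labels are *noiseless* if $y=\operatorname{sign}(\theta\cdot x)$.

An algorithm $\mathcal A$ may output any classifier. Its risk $\mathcal R(\mathcal A,\theta)$ is the probability of misclassifying a fresh sample, averaged over the training data and the algorithm's randomness.

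### 3.2 The Exchange Rate

For $v\in[0,1]$, consider the following *scalar model*. Let $W,Z$ be independent standard normal variables, let $U=\sqrt{1-v}\,W+\sqrt v\,Z$, and let $\mathbb P(y=1\mid W,Z)=F(U)$. Here $W$ is the part of the teacher's output that is already predictable, and $v$ is the remaining variance. With $\mathrm{MI}$ denoting mutual information in nats, define
$$I(v)=\mathrm{MI}(U;y\mid W),\qquad \Psi(v)=\frac1v\,\mathbb E\big[\mathbb E[Z\mid y,W]^2\big],\qquad \mathcal E(v)=\mathbb P(y\ne\operatorname{sign}W),$$
where $\Psi$ is defined for $v>0$. The *exchange rate* of the link is
$$\kappa=\sup_{0<v\le1}\frac{2I(v)}{v\,\Psi(v)}.\tag{1}$$
Informally, $I(v)$ is the information in a whole sample, and $v\Psi(v)/2$ is the part that survives in a weighted sum of feature vectors.

**Lemma 1.**

1. *$I$ is continuous and concave on $[0,1]$, with $I(0)=0$ and $I'=\Psi/2$. The function $\Psi$ is positive, continuous and nonincreasing on $(0,1]$. Hence $\kappa\ge1$.*
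2. *$\mathcal E$ is continuous and nondecreasing, and $\mathcal E(v)>\mathcal E(0)$ for $v>0$.*
3. *For noiseless labels, $\kappa=\pi\ln2$, attained at $v=1$.*

## 4 THEORETICAL ANALYSIS

This section states the two bounds and derives the cost of closing the gap. Appendix B lists the notation, and Appendix C contains the proofs.

### 4.1 Problem Setup

The centralized learner has $N$ i.i.d. samples. In the federated scenario, $n$ clients hold $m_1\ge\dots\ge m_n$ i.i.d. samples. Their *effective sample size* is
$$N_{\rm eff}=m_1+\frac{m_2+\dots+m_n}{\kappa}.\tag{2}$$

In a protocol, the parties write bits on a public board, whose contents determine who writes next. At the end, the server or one designated client outputs a classifier, using the board and its own data. Local computation and shared randomness are unrestricted. This model includes FedAvg with any architecture and peer-to-peer training on any network.

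**Assumption 1.** *The data follow the model of Section 3.1, and $\kappa<\infty$.*

**Assumption 2.** *The link $F$ is log-concave.*

Noiseless, probit and logistic labels satisfy both assumptions. For the last two, the Fisher information is finite, so $\kappa\le\Psi(0+)/\Psi(1)<\infty$. Only the lower bound uses Assumption 2.

### 4.2 Matching Every Centralized Algorithm

**Theorem 2.** *Under Assumption 1, for every $\eta\in(0,1)$ there are constants $T,C,N_0$, depending only on $\eta$ and $F$, with the following property. Let $d$ be arbitrary, $N\ge N_0$ and $N_{\rm eff}\ge(1+\eta)N$. For every centralized algorithm $\mathcal A$ using $N$ samples, there is a $T$-round protocol $\mathcal P$, in which each party sends at most $Cd\log(dN)$ bits, such that*
$$\mathcal R(\mathcal P,\theta)\le\mathcal R(\mathcal A,\theta)+\eta\qquad\text{for every unit vector }\theta.$$
*The same conclusion holds if at least $(1+\eta)\kappa N$ i.i.d. samples are divided among the clients in an arbitrary, possibly data-dependent, way.*

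**Remark 1.** The protocol has three notable properties.

- ***Client side:*** One party coordinates. The others group their samples by label and by the predictions of earlier models. They report a count and a feature sum for each group, and only the totals across clients are used.
- ***Heterogeneity:*** The last sentence of the theorem covers any label-skewed partition. For noiseless labels, $2.18N$ samples suffice for large $N$, however they are divided.
- ***Computation:*** The coordinator's rule depends on $\mathcal A$ and is not claimed to be efficient.

The proof has two parts. First, for the purpose of reaching variance $v$, a sample is never worth more than a Gaussian observation of $\theta$ with signal-to-noise ratio $2I(v)/v$, whatever the prior. Second, once the current model has variance $v$, feature sums supply signal-to-noise ratio $\Psi(v)$ per remote sample. The largest ratio of these two quantities is $\kappa$.

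### 4.3 A Matching Lower Bound on the Gap

**Theorem 3.** *Under Assumptions 1 and 2, for every $\eta\in(0,1/2)$ there are constants $C,\Delta>0$ with the following property. For each $N$, there are a finite class $\Theta_N$ of teachers in dimension $d=\lceil CN\rceil$ and a centralized algorithm $\mathcal A_N$ using $N$ samples, such that*
$$\liminf_{N\to\infty}\ \frac1{|\Theta_N|}\sum_{\theta\in\Theta_N}\big(\mathcal R(\mathcal P_N,\theta)-\mathcal R(\mathcal A_N,\theta)\big)\ge\Delta$$
*for every sequence of protocols $\mathcal P_N$ with $N_{\rm eff}\le(1-\eta)N$ and $o(N^2)$ bits in total. For noiseless labels, the risk of $\mathcal A_N$ tends to zero and one can take $\Delta=1/2-\eta$.*

**Remark 2.** The centralized dataset here has $\Theta(N^2)$ entries. Thus no choice of rounds, model size or network closes the gap while total communication is a vanishing fraction of that size. The protocol of Theorem 2 meets this restriction whenever $n=o(N/\log N)$. The lower bound is a worst-case statement and does not assert a gap for every class.

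### 4.4 Strategies for Fully Closing the Gap

Fix $n\ge2$ clients with $m$ samples each, put $N=nm$, and let $m\to\infty$. Say that a federated system *closes the gap* if, for every $\varepsilon>0$ and all large $m$, it can match every centralized algorithm on $N$ samples within $\varepsilon$. This is required at every teacher and in every dimension, using $O_\varepsilon(d\log(dN))$ bits per party. Substituting into (2) gives the following.

**Corollary 4.** *Under Assumptions 1 and 2, define*
$$c_{\rm data}=\Big(\frac1n+\frac{n-1}{n}\cdot\frac1\kappa\Big)^{-1},\qquad c_{\rm clients}=\frac1n+\frac{n-1}{n}\,\kappa.$$

1. *Enlarging every client to $cm$ samples closes the gap if $c>c_{\rm data}$, and does not if $c<c_{\rm data}$.*
2. *Using $cn$ clients of size $m$ closes the gap if $c>c_{\rm clients}$, and does not if $c<c_{\rm clients}$.*

**Remark 3.** Suppose $\kappa>1$, as for noiseless labels.

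- ***Gap existence:*** Both costs exceed one, so a gap exists at equal data even for two i.i.d. clients.
- ***Number of clients:*** Both costs increase with $n$ and converge to $\kappa$.
- ***Which strategy is cheaper:*** The costs are the harmonic and arithmetic means of $(1,\kappa,\dots,\kappa)$, and
$$\frac{c_{\rm clients}}{c_{\rm data}}=1+\frac{(n-1)(\kappa-1)^2}{n^2\kappa}.$$
Enlarging clients is strictly cheaper, as Chen et al. predicted. The advantage vanishes at rate $1/n$.

## 5 NUMERICAL ILLUSTRATION

Table 1 evaluates Corollary 4 for noiseless labels. The entries come from the formulas; we report no experiments.

Table 1: **Factor by which the total data must grow.**

| Clients $n$ | $c_{\rm data}$ | $c_{\rm clients}$ | Clients of size $m$ needed |
|---|---|---|---|
| 2 | 1.371 | 1.589 | 4 |
| 5 | 1.762 | 1.942 | 10 |
| 10 | 1.948 | 2.060 | 21 |
| 100 | 2.152 | 2.166 | 217 |

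## 6 CONCLUSION

For linear teachers with Gaussian features and log-concave links, the effective sample size (2) determines when low-communication FL can match all centralized algorithms. For noiseless labels, the worst-case price of federation is a factor $\pi\ln2$ in data. It remains open whether an efficient centralized algorithm can always be matched by an efficient coordinator, and what the exchange rate is for multilayer teachers or non-Gaussian features.

# Supplementary Materials

## A Comparison with Existing Works

| Work | Methods covered | Teachers covered | Result |
|---|---|---|---|
| Chen et al. (2026) | FedAvg and SGD | Locally quadratic losses | Difference of upper bounds |
| Barbier, Krzakala et al. (2019) | All centralized | i.i.d. priors | Exact asymptotic error |
| Celentano et al. (2020) | First-order | i.i.d. priors | Exact asymptotic error |
| Dudeja and Hsu (2024) | Communication-limited | Planted models | Orders of growth |
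| This paper | All centralized; all low-communication protocols | Any class of linear teachers, Gaussian features | Exact worst-case data ratio |

## B Notations and Definitions

| Symbol | Meaning |
|---|---|
| $h$ | Binary entropy in nats |
| $p_v(\omega)$ | $\mathbb EF(\omega+\sqrt vZ)$ |
| $k(\rho)$ | $\mathbb E[F(U)F(U')]$ for standard normals with correlation $\rho$ |
| $e(\rho)$ | Risk of $\operatorname{sign}(\theta'\cdot x)$ for a unit $\theta'$ with $\theta'\cdot\theta=\rho$ |
| $\langle\cdot\rangle$ | Average over independent posterior samples $\theta',\theta''$ |
| $\mathbb E_\theta$ | Expectation given the teacher |

The function $k$ is continuous on $[-1,1]$, by the Hermite expansion of $F$. We have $e(\rho)=\mathcal E(1-\rho^2)$ for $\rho\ge0$ and $e(-\rho)=1-e(\rho)$. For any posterior and any vector $\mu$ with $\|\mu\|^2=1-v$, expanding the square gives
$$\mathbb E_x\big(\langle F(\theta'\cdot x)\rangle-p_v(\mu\cdot x)\big)^2=\langle k(\theta'\cdot\theta'')\rangle-2\langle k(\theta'\cdot\mu)\rangle+k(\|\mu\|^2).\tag{3}$$

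## C Full Proofs

### C.1 Proof of Lemma 1

**Parts 1 and 2.** Let $B$ be a Brownian motion. The process $P_q=p_{1-q}(B_q)$ is the martingale of conditional expectations of $F(B_1)$. For $q<1$, the process $P'_q=p'_{1-q}(B_q)$ is also a martingale. Gaussian integration by parts gives
$$\Psi(1-q)=\mathbb E\frac{(P_q')^2}{P_q(1-P_q)}.$$
The integrand is continuous in $q$ and at most $1/(1-q)$, so $\Psi$ is continuous. The integrand is a convex function of $(P_q',P_q)$, so $\Psi$ is nonincreasing. Also $\Psi(1)=(\mathbb E[Uy])^2>0$.

Since $I(1-q)=\mathbb Eh(P_q)-\mathbb Eh(P_1)$, Itô's formula gives $I'=\Psi/2$. This proves part 1.

The identity $\mathcal E(1-q)=\mathbb E\min(P_q,1-P_q)$ gives continuity and monotonicity of $\mathcal E$. Finally, for $v>0$,
$$\mathcal E(v)-\mathcal E(0)=\mathbb E\big[|2F(U)-1|\,\mathbf 1\{UW<0\}\big]>0.$$

**Part 3.** Let $\phi,\Phi$ be the normal density and distribution function. Put $p=\Phi(t)$ and $q=1-p$. With $t=W\sqrt{(1-v)/v}$, we have $I(v)=\mathbb Eh(p)$ and $v\Psi(v)=\mathbb E[\phi(t)^2/(pq)]$. It suffices to prove, for $t\ge0$, that
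$$2h(p)\le\pi\ln2\cdot\frac{\phi(t)^2}{pq},\qquad\text{equivalently}\qquad 4pq\,h(p)\le e^{-t^2}\ln2.\tag{4}$$
Equality holds at $t=0$, which corresponds to $v=1$.

Suppose $t\le3/2$, and put $\lambda=t^2/2\le9/8$. The number $4pq$ is the Gaussian measure of the complement of $[-t,t]^2$. Polar coordinates give $4pq=e^{-\lambda}\mathbb Ee^{-\lambda Y}$, where $Y=\tan^2\alpha$ and $\alpha$ is uniform on $[0,\pi/4]$. Here $\mathbb EY=4/\pi-1$ and $\mathbb EY^2=1-8/(3\pi)$. Therefore
$$4pq\le\exp\big(-\lambda-\lambda\mathbb EY+\lambda^2\mathbb EY^2/2\big)\le e^{-1.18\lambda}.$$
Topsøe (2001) proves $h(p)\le(4pq)^{1/\ln4}\ln2$. Since $1.18(1+1/\ln4)>2$, inequality (4) follows.

Suppose $t\ge3/2$, and put $H=\phi(t)/q$. Since $h(p)\le q(1-\ln q)$, it suffices to show that
$$\pi\ln2\cdot H^2\ge2(1-\ln q).$$
At $t=3/2$, the left side exceeds $8.1$ and the right side is below $7.5$. The derivative of their difference is $2H(\pi\ln2\cdot H'-1)$. The function $H$ is convex (Sampford, 1953), so $H'\ge H'(0)=2/\pi$ and this derivative is positive. □

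### C.2 Trading Samples for a Gaussian Observation

Throughout C.2 and C.3, limits are taken as $N\to\infty$. They are uniform in the dimension, the prior and the client sizes.

**Lemma 5.** *Fix $\delta_0>0$ and a finite set of levels $w\in(0,1]$. Let $\theta$ have a finitely supported prior, and let $0\le m\le N$. There are a function $\lambda(\theta)\in[0,1]$ and numbers*
$$0<s_w\le2\delta_0N+\frac{2I(w)}{w}(N-m)$$
*with the following properties.*

1. *Every algorithm using $N$ samples has prior-average risk at least $\mathbb E\,\mathcal E(\lambda(\theta))-o(1)$.*
2. *From $m$ samples and an observation $\sqrt{s_w}\,\theta+\mathcal N(0,I_d)$, one can compute a unit vector $\hat\theta$ with*
$$\hat\theta\cdot\theta\ge\sqrt{1-\max(\lambda(\theta),w)}-o_P(1).$$

*Proof.* Let $G_s=s\theta+B_s$, where $B$ is an independent Brownian motion in $\mathbb R^d$. Consider the posterior given $a$ samples and the path of $G$ up to time $s$. It depends on the path only through $G_s$.

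Write $\mu(a,s)$ for its mean, $\Sigma(a,s)$ for its covariance, and $\iota(a,s)$ for the logarithm of its mass at the true $\theta$. Put $v=1-\|\mu\|^2$ and $\hat\mu=\mu/\|\mu\|$, using any fixed unit vector if $\mu=0$. Itô's formula gives the filtering equations
$$d\mu=\Sigma\,(dG-\mu\,ds),\qquad d\iota=\tfrac12\|\theta-\mu\|^2ds+(\theta-\mu)\cdot dB,\tag{5}$$
where $G-\int\mu\,ds$ is a Brownian motion for the observer.

Put $D=\delta_0N$. Call a family of random variables $R(a,s)$ *negligible* if
$$\frac1D\int_s^{s+D}\mathbb E|R(a,r)|\,dr\longrightarrow0$$
uniformly over $a\le N$ and $s=O(N)$. The expectation includes the prior.

**Step 1: overlaps.** By (5), $\int_0^\infty\mathbb E\|\Sigma\|_F^2\,ds\le1$. Moreover,
$$\big\langle((\theta'-\mu)\cdot(\theta''-\mu))^2\big\rangle=\|\Sigma\|_F^2,\qquad\big\langle((\theta'-\mu)\cdot\hat\mu)^2\big\rangle\le\|\Sigma\|_F.$$
The true teacher is itself a posterior sample. Together with (3), this shows that
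$$\theta\cdot\hat\mu-\|\mu\|,\qquad\|\theta-\mu\|^2-v,\qquad\langle F(\theta'\cdot x)\rangle-p_v(\mu\cdot x)\tag{6}$$
are negligible, where $x$ is fresh.

For fixed $a$ and $s\le s'$, we have $v(s')-v(s)\le-2\mu(s)\cdot(\mu(s')-\mu(s))$. Since $\mu$ is a martingale,
$$\mathbb E\big(v(s')-v(s)\big)_+\le2\big(\mathbb E\|\Sigma(s)\|_F\big)^{1/2}.\tag{7}$$
Also $\mathbb E\|\mu(s')-\mu(s)\|^2=\int_s^{s'}\mathbb E\|\Sigma\|_F^2$. Hence $v(s')-v(s)$ is negligible when $s'-s$ is bounded.

**Step 2: increments.** Let $f_\theta(a,s)=\mathbb E_\theta\,\iota(a,s)$. For each fixed $c>0$, we claim that, up to negligible terms,
$$f_\theta(a,s+c)-f_\theta(a,s)=\tfrac c2\,\mathbb E_\theta v(a,s),\qquad f_\theta(a+1,s)-f_\theta(a,s)=\mathbb E_\theta I(v(a,s)).\tag{8}$$
The first relation follows from (5) and Step 1.

By Bayes' rule, the second increment equals
$$-\mathbb Eh(F(U))+\mathbb E_\theta\big[-\log\langle F(y\,\theta'\cdot x)\rangle\big].$$
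Replace $-\log p$ by $-\log\max(p,\varepsilon)$. Under the joint law, $\langle F(y\,\theta'\cdot x)\rangle$ is the conditional probability of the realized label, so this costs at most $2\varepsilon$ in $L^1$. The truncated function is bounded and Lipschitz. By (6), we may therefore replace the predictive probability by $p_v(y\,\mu\cdot x)$.

Next write $\theta\cdot x=\rho W+\sqrt{1-\rho^2}\,Z$, where $W=\hat\mu\cdot x$ and $\rho=\theta\cdot\hat\mu$. By (6) and the continuity of $k$ at $1$, replacing $\rho$ by $\sqrt{1-v}$ changes the label probability negligibly. We are now in the scalar model, where the truncated expectation is within $2\varepsilon$ of the conditional entropy of $y$ given $W$. Letting $\varepsilon\to0$ proves (8).

**Step 3: a variance that depends only on the teacher.** Define
$$V_\theta(a,s)=\frac2D\big(f_\theta(a,s+D)-f_\theta(a,s)\big).$$
As a function of $B_s/\sqrt s$, the variable $\iota$ is $2\sqrt s$-Lipschitz. Removing one sample changes $\iota$ by a difference of two log-probabilities of a realized binary label. Each has bounded second moment under the joint law. The Gaussian Poincaré and Efron–Stein inequalities give $\mathbb E\operatorname{Var}(\iota\mid\theta)=O(N)$.

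By (5) and (6), it follows that $V_\theta(a,s)-\frac1D\int_s^{s+D}v(a,r)\,dr\to0$ in $L^1$. Using (7), we obtain
$$v(a,s+D)\le V_\theta(a,s)\le v(a,s)\quad\text{up to negligible terms.}\tag{9}$$
By (8), this remains true with $V_\theta(a+1,s)$ in the middle.

**Step 4: the trade.** Fix $w$, and put $c=2I(w)/w$ and $\varphi(v)=cv/2-I(v)$. The function $\varphi$ is continuous and convex, with $\varphi(0)=\varphi(w)=0$. Hence
$$\varphi(v')\le\varphi(v)\qquad\text{whenever }v'\le v\text{ and }v\ge w.\tag{10}$$
By (8),
$$V_\theta(a,s+c)-V_\theta(a+1,s)=\frac2D\Big(\mathbb E_\theta\big[\varphi(v(a,s+D))-\varphi(v(a,s))\big]+\text{negligible}\Big).$$
Apply (9), (10) and the uniform continuity of $\varphi$. There is a nonnegative negligible $R_\theta(a,s)$ such that
$$V_\theta(a,s+c)-V_\theta(a+1,s)\le\frac2D\Big(R_\theta(a,s)+2\|\varphi\|_\infty\mathbf 1\{V_\theta(a+1,s)\le w\}\Big).$$

Follow the path $(N-j,\,s_0+cj)$ for $j=0,\dots,N-m$. Sum from the last point where $V_\theta\le w$, or from the start if there is none. This gives
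$$V_\theta\big(m,s_0+c(N-m)\big)\le\max\big(V_\theta(N,s_0),w\big)+\frac{4\|\varphi\|_\infty}{D}+\frac2D\sum_{j<N-m}R_\theta(N-j-1,s_0+cj).$$
For $s_0$ uniform on $[0,D]$, the last term has expectation $o(1)$. Fix one $s_0$ for which this term, and the errors in (6) and (9) at the endpoints used below, have expectation $o(1)$ for all the levels.

Set $\lambda(\theta)=\min(1,V_\theta(N,s_0))$ and $s_w=s_0+c(N-m)+D$. By (9),
$$v(m,s_w)\le\max(\lambda(\theta),w)+o_P(1).$$
Part 2 follows from (6), with $\hat\theta=\hat\mu(m,s_w)$.

For part 1, give the algorithm $G_{s_0}$ in addition to its samples. By (6), its Bayes risk is $\mathbb E\,\mathcal E(v(N,s_0))+o(1)$. By (9), this is at least $\mathbb E\,\mathcal E(\lambda(\theta))-o(1)$. □

### C.3 Proof of Theorem 2

If $m_1\ge N$, client 1 runs $\mathcal A$. Otherwise client 1 coordinates, and we put $m=m_1$. For the last claim of the theorem, the server coordinates and $m=0$. In both cases, at least $\kappa(N-m+\eta N)$ samples are held elsewhere.

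We first fix a finitely supported prior. Step 5 removes it.

**Step 1: constants.** From the remote samples, choose at random a main set of size
$$M=\lceil\kappa(N-m+\eta N/2)\rceil=\Theta(N)$$
and $T$ disjoint validation sets of size $\lfloor\eta N/(3T)\rfloor$. We use Lemma 5 with $\delta_0=\eta\Psi(1)/8$. By (1),
$$s_w\le\kappa\Psi(w)(N-m+\eta N/4)\le\gamma_0^4M\Psi(w),\qquad\gamma_0^4:=\frac{1+\eta/4}{1+\eta/2}<1.\tag{11}$$

Choose $\bar r\in(1/2,1)$ with $e(\bar r)\le e(1)+\eta/8$. For each $\rho\in[0,\bar r]$, consider the scalar model with $v=1-\rho^2$. There is a function $g(y,W)$, bounded by $L$ and $L$-Lipschitz in $W$, with
$$\mathbb Eg^2=1,\qquad\beta:=\frac{\mathbb E[gZ]}{\sqrt v}\ge\sqrt{\gamma_0\Psi(v)}.\tag{12}$$
To obtain it, approximate $\mathbb E[Z\mid y,W]$ in $L^2$ and normalize. By continuity in $\rho$ and compactness, finitely many functions suffice up to normalization, so $L$ does not depend on $\rho$. At $\rho=0$, take $g=y$.

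Choose $T>4$ so large that:

- $e$ varies by at most $\eta/8$ on intervals of length $3/T$;
- $\Psi(1-\rho^2)\ge\gamma_0\Psi(1-\rho'^2)$ whenever $\rho,\rho'\in[0,\bar r]$ and $|\rho-\rho'|\le2/T$.

Put $r_t=t\bar r/T$ and $\varepsilon=T^{-2}$. Apply Lemma 5 to the levels $w_t=1-r_t^2$, and write $s_t=s_{w_t}$ and $r(\theta)=\sqrt{1-\lambda(\theta)}$.

Let $\mathcal D_t$ be the estimator in part 2 of that lemma, using the coordinator's $m$ samples. Round its output to a fixed $1/N$-net of the sphere. Finally, fix a small $\delta>0$. Constants denoted $C$ in Step 4 do not depend on $\delta$.

**Step 2: the protocol.** Let $X\in\mathbb R^{M\times d}$ be the feature matrix of the main set. Start with $\theta_0=0$ and partition the main set into cells by label. Round $t$ proceeds as follows.

1. The clients report the count and feature sum of each cell. They also report the sum $\xi_t$ of $yx$ over the $t$-th validation set.
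2. Let $p_1,p_2,\dots$ be the Gram–Schmidt basis of the cell indicators, in order of creation. The coordinator can compute $X^\top p_b$ for every $p_b=\sum_kb_kp_k$.
3. The coordinator forms a list containing $\theta_{t-1}$ and the vectors
$$\mathcal D_t\Big(\gamma X^\top p_b-\gamma'\sqrt M\,\theta_{t-1}+\sqrt{1-\gamma^2}\,Z''\Big).\tag{13}$$
Here $b$ ranges over a fixed $\delta$-net of the unit sphere of the appropriate dimension, $\gamma\in\delta\mathbb Z\cap[0,\gamma_0]$, and $\gamma'\in\delta\mathbb Z\cap[-1/\delta,1/\delta]$. For each choice, it draws $\lceil e^{\delta N}\rceil$ independent vectors $Z''\sim\mathcal N(0,I_d)$.
4. It broadcasts the list element $\theta_t$ maximizing $\theta_t\cdot\xi_t$. For each cell, it also broadcasts an integer offset within distance $1$ of the cell's mean of $x\cdot\theta_t$.
5. The clients split each cell by the value of $x\cdot\theta_t$ minus its offset. They use bins of width at most $\delta$ covering $[-1/\delta,1/\delta]$, and one overflow bin.

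The output is $\operatorname{sign}(\theta_T\cdot x)$, with a random guess if $\theta_T=0$. The number of cells is bounded in terms of $\delta$ and $T$.

To use finitely many bits, clients round their sums to precision $(dN)^{-5}$. The coordinator adds independent Gaussian noise of standard deviation $(dN)^{-1}$ to each coordinate of each total. The result is within $o(1)$ in total variation of the exact totals plus that noise, so we analyze the latter. The noise changes each $X^\top p_b$ by $o_P(1)$, which is absorbed in the errors below. All entries are polynomially bounded with probability $1-o(1)$, so $O(d\log(dN))$ bits per party suffice.

**Step 3: reuse of the main set.** Put $u=X\theta$. Let $q_1,q_2,\dots$ be the Gram–Schmidt basis of the projections of $\theta_1,\theta_2,\dots$ onto $\theta^\perp$.

We claim that there are independent standard Gaussian vectors $Z_l\in\mathbb R^M$ and $Z'_k\in\mathbb R^d$ with the following properties. They are independent of $\theta$, $u$, the labels and the coordinator's samples. With $X^\circ=u\theta^\top+\sum_lZ_lq_l^\top$:

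- (a) $(X-X^\circ)\theta_t$ is constant on each cell that exists before the split by $\theta_t$;
- (b) $\|X^\top p_k-X^{\circ\top}p_k-Z'_k\|=O_P(1)$.

To prove this, condition on $\theta$, $u$, the labels, all other data and all protocol randomness. The matrix $\tilde X=X-u\theta^\top$ is standard Gaussian on $\theta^\perp$. The protocol depends on it only through the adaptively chosen products $\tilde Xq_l$ and $\tilde X^\top p_k$.

Given the earlier products, the block of $\tilde X$ orthogonal to all earlier queries is still standard Gaussian. Complete the new part of each product with independent Gaussian coordinates. This gives fresh standard Gaussian vectors satisfying
$$\tilde Xq_l-Z_l\in\operatorname{span}(\text{earlier }p_k),\qquad\tilde X^\top p_k-Z'_k\in\operatorname{span}(\theta,\text{ earlier }q_l).$$
Unused vectors are drawn independently. The first inclusion gives (a).

If $q_l$ precedes $p_k$, the first inclusion also gives $p_k\cdot\tilde Xq_l=p_k\cdot Z_l$. The vector in (b) therefore has only the following coefficients, up to sign: $\theta\cdot Z'_k$, then $q_l\cdot Z'_k$ for earlier $q_l$, and $p_k\cdot Z_l$ for later $q_l$. There are boundedly many, and each is standard normal. This proves (b).

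**Step 4: progress.** For a fixed unit vector $a$, the variable $y\,x\cdot a$ is sub-Gaussian with mean $\sqrt{\Psi(1)}\,a\cdot\theta$. The list in round $t$ is independent of the $t$-th validation set given $\theta$, and has size $O(e^{\delta N})$. For small $\delta$, a union bound shows that, with probability $1-o(1)$, selection loses at most $\varepsilon$ in overlap with $\theta$ in each round.

We prove by induction that, with probability $1-o(1)$,
$$\theta_t\cdot\theta\ge r_t-2\varepsilon\qquad\text{for all }t\text{ with }r_t\le r(\theta).\tag{14}$$
Let $\rho=\theta_{t-1}\cdot\theta$. If $\rho\ge r_t$, the list already contains a suitable vector. Otherwise $\rho\in[0,\bar r]$ and $|\rho-r_t|\le2/T$. Take $g$ from (12). By (11) and the choice of $T$,
$$\sqrt{s_t/M}\,\big/\,\beta\le\gamma_0.\tag{15}$$

Put $W=X^\circ\theta_{t-1}$ and $g^*=(g(y_j,W_j))_{j\le M}$. The rows $(y_j,u_j,Z_{1j},\dots,Z_{Tj})$ are i.i.d. The vector $W$ is a linear combination of $u,Z_1,\dots,Z_T$ with coefficients in the unit ball. The uniform law of large numbers gives
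$$\frac{\|g^*\|}{\sqrt M}\to1,\qquad\frac{\|X^\circ\|_{\rm op}}{\sqrt M}\to1,\qquad\Big\|\frac{X^{\circ\top}g^*}{M}-\beta\theta-\beta'\theta_{t-1}\Big\|\to0\tag{16}$$
in probability. Here $\beta'=\mathbb E[gW]-\rho\beta$ in the scalar model, and both $\beta$ and $\beta'$ are bounded.

For $t=1$, the vector $g^*$ is constant on cells. For $t>1$, property (a) shows that $W$ varies by at most $\delta$ on each cell outside the latest overflow bins. It also shows that the vector of offset predictions has norm at most $\|W\|+\sqrt M\le3\sqrt M$. Hence those overflow bins contain at most $9\delta^2M$ samples.

Thus $g^*$ is within $C\delta\sqrt M$ of a vector constant on cells. Some net point $b$ therefore satisfies $\|p_b-g^*/\sqrt M\|\le C\delta$. By (b), (15) and (16), suitable grid values $\gamma,\gamma'$ give
$$\Big\|\gamma X^\top p_b-\gamma'\sqrt M\,\theta_{t-1}-\big(\sqrt{s_t}\,\theta+\gamma Z'_b\big)\Big\|\le C\delta\sqrt N,\qquad Z'_b:=\sum_kb_kZ'_k.\tag{17}$$

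The estimator $\mathcal D_t$ need not be Lipschitz. The repeated draws in (13) compensate for the error in (17), as we now show. Let
$$\mathcal G=\{z:\mathcal D_t(z)\cdot\theta\ge r_t-\varepsilon\}.$$
By Lemma 5, with probability $1-o(1)$ over $\theta$ and the coordinator's samples, this set has $\mathcal N(\sqrt{s_t}\theta,I_d)$-measure at least $1/2$ whenever $r_t\le r(\theta)$. Consequently, the set
$$\Big\{z:\ \mathbb P\big(\sqrt{s_t}\,\theta+\gamma z+\sqrt{1-\gamma^2}\,Z''\in\mathcal G\big)\ge\tfrac14\Big\}$$
has standard Gaussian measure at least $1/3$. By Gaussian concentration, $Z'_b$ is within $\delta\sqrt N$ of it with probability $1-o(1)$. This holds simultaneously for the boundedly many triples $(t,b,\gamma)$.

By Cauchy–Schwarz, shifting a Gaussian with covariance $(1-\gamma^2)I_d$ by a distance $R$ turns a probability $p$ into at least $p^2e^{-R^2/(1-\gamma^2)}$. By (17), each draw for the chosen $(b,\gamma,\gamma')$ thus lands in $\mathcal G$ with probability at least $e^{-C\delta^2N}/16$. If $C\delta<1/2$, one of the $\lceil e^{\delta N}\rceil$ draws does so with probability $1-o(1)$. This proves (14).

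**Step 5: conclusion.** Each later round loses at most $\varepsilon$, because the list contains the previous model. Hence $\theta_T\cdot\theta\ge\min(r(\theta),\bar r)-3/T$ with probability $1-o(1)$. By part 1 of Lemma 5, for large $N$,
$$\mathbb E\,\mathcal R(\mathcal P,\theta)\le\mathbb E\,\mathcal E(\lambda(\theta))+\eta/4+o(1)\le\mathbb E\,\mathcal R(\mathcal A,\theta)+\eta/2.\tag{18}$$

Now fix $N$, $d$ and the client sizes. The law of the data is continuous in $\theta$ in total variation. There is therefore a finite set of teachers that approximates every risk function within $\eta/8$ on the whole sphere. For a data-dependent partition, apply this to the exact-total version of Step 2, whose risk does not depend on the partition.

Our protocols may be mixed using the coordinator's randomness, so their risk vectors on this finite set form a convex set. Inequality (18) holds for every prior on it. By the minimax theorem, some mixture has excess risk at most $5\eta/8$ at each of its points. Its excess risk is at most $\eta$ at every teacher. □

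### C.4 Proof of Theorem 3

**Step 1: the class.** Choose $v\in(0,1]$ with
$$\frac{2I(v)}{v\Psi(v)}\ge\kappa\,\frac{1-\eta}{1-3\eta/4},$$
taking $v=1$ for noiseless labels. Write $I=I(v)$ and $J=v\Psi(v)/2\le I$.

Merge clients smaller than $\eta N/8$ into groups of size between $\eta N/8$ and $\eta N/4$, with at most one smaller group. Merging only strengthens the protocol. There are now at most $n_0=8\kappa/\eta+1$ parties, and the largest size has grown by at most $\eta N/4$. Thus every party $i$ satisfies
$$m_iI+\sum_{i'\ne i}m_{i'}J\le(1-\eta/2)IN.\tag{19}$$

Fix a small $\varepsilon_0>0$, depending only on $\eta$ and $F$. Choose $\lceil e^{(1-\eta/4)IN}\rceil$ unit vectors $\vartheta\in\mathbb R^{d-1}$ with pairwise inner products at most $\varepsilon_0$ in absolute value. Random vectors have this property when $d=\lceil CN\rceil$ and $C$ is large. Let $\Theta_N$ consist of the vectors $\theta=(\sqrt{1-v},\sqrt v\,\vartheta)$, with the uniform prior.

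Write $x=(W,x')$ and $Z=\vartheta\cdot x'$. Then $(W,Z,y)$ follows the scalar model. Let $Q$ be the sample law under which $(W,y)$ has its true distribution and $x'$ is an independent standard Gaussian vector. The likelihood ratio of one sample is $\ell(Z)$, where
$$\ell(t)=\frac{F\big(y(\sqrt{1-v}\,W+\sqrt v\,t)\big)}{\mathbb P(y\mid W)}.$$
We have $\mathbb E\log\ell(Z)=I$, and $\log\ell(Z)$ has finite variance. For a dataset $S$, let $L_\theta(S)$ be the product of these ratios.

**Step 2: centralized learning.** Let $f$ be $\log\ell$ clipped to a large bounded interval, so that $\mathbb Ef>(1-\eta/8)I$ at the true teacher. At a wrong teacher, $\mathbb Ee^f\le e^{\eta I/16}$ if the interval is large and $\varepsilon_0$ is small. Indeed, $\mathbb E\ell=1$ for an orthogonal direction, and the relevant law is continuous in the inner product in total variation.

The algorithm selects a teacher whose sum of $f$ over the $N$ samples exceeds $(1-\eta/8)IN$. The true teacher passes with probability $1-o(1)$. By Markov's inequality and a union bound, some wrong teacher passes with probability $O(e^{-\eta IN/16})$. The risk is therefore $\mathcal E(0)+o(1)$.

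**Step 3: stopping the protocol.** Fix the protocol's randomness, and let $B=o(N^2)$ bound its length. The datasets producing a given transcript prefix form a product set $\prod_iA_i$. Put
$$\Lambda_i=\log\frac{P_\theta(A_i)}{Q(A_i)},\qquad\varepsilon'=\frac{\eta I}{8n_0},\qquad c_0=\frac{\eta I}{16}.$$
Say that party $i$ *crosses* if $\Lambda_i>m_iJ+\varepsilon'N$. Let $\Gamma$ be the first prefix at which a party crosses, or the full transcript if none does. Only the speaker's $\Lambda_i$ changes at each bit, so at most one party crosses at $\Gamma$.

Fix $i$. Let $E$ be either the event that $i$ crosses at $\Gamma$, or the event that nobody crosses. Suppose $\mathbb P(E)\ge p_0$ for a constant $p_0>0$, and use a tilde for quantities conditioned on $E$. Given $(\theta,\Gamma)$, the dataset $S$ of party $i$ has law $P_\theta(\cdot\mid A_i)$. We claim that
$$\tilde{\mathbb P}\big(\text{the posterior mass of }\theta\text{ given }(\Gamma,S)\text{ exceeds }e^{-c_0N}\big)\to0.\tag{20}$$

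Consider the measure on pairs (prefix, $S$) obtained by running the protocol under $Q$ and counting every prefix. Its total mass is at most $B+1$. Relative to it, the conditioned joint density of $(\theta,\Gamma,S)$ is at most
$$\frac{L_\theta(S)\exp\big(\sum_{i'\ne i}\Lambda_{i'}\big)}{p_0\,|\Theta_N|}.$$
With probability $1-o(1)$, we have $\log L_\theta(S)\le m_iI+\varepsilon'N$. By (19), the joint density is then at most $e^{-2c_0N}/p_0$. The marginal density of $(\Gamma,S)$ is below $e^{-c_0N}/p_0$ with probability at most $(B+1)e^{-c_0N}/p_0$. Dividing proves (20).

Steps 4 to 6 show that party $i$ crosses at $\Gamma$ with probability $o(1)$. Suppose instead that this event $E$ has probability at least $p_0$ along a subsequence.

**Step 4: revealing one sample at a time.** The log-density of $P_\theta(\cdot\mid A_i)$ relative to $Q(\cdot\mid A_i)$ is $\log L_\theta(S)-\Lambda_i$. Its expectation is at least the conditional mutual information, so
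$$\tilde{\mathbb E}\Lambda_i\le\tilde{\mathbb E}\log L_\theta(S)-\widetilde{\mathrm{MI}}(\theta;S\mid\Gamma).\tag{21}$$

Reveal $\Gamma$, and then the samples $z_1,\dots,z_{m_i}$ of $S$ in order. Fix a large constant $K$. Before each sample, repeat the following while the posterior covariance of $\vartheta$ has top eigenvalue $\sigma^2>K/N$: reveal $\vartheta\cdot a+\mathcal N(0,\sigma^2)$, where $a$ is a corresponding unit eigenvector. Call these observations *hints*.

Each hint lowers the conditional expected trace of the covariance by at least $\sigma^2/2$, as the best linear estimator shows. The trace is a supermartingale in $[0,1]$. The expected number of hints is therefore at most $2N/K$.

Compare each hint with a Gaussian of the same variance centered at its current posterior mean. The expected divergence is $1/2$ per hint, so
$$\widetilde{\mathrm{MI}}(\theta;\text{hints}\mid\Gamma,S)\le N/K.\tag{22}$$
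Let $\mathcal H_j$ be everything revealed before $z_j$, and let $\mu_j$ be the corresponding posterior mean of $\vartheta$. By the chain rule,
$$\widetilde{\mathrm{MI}}(\theta;S\mid\Gamma)\ge\sum_j\widetilde{\mathrm{MI}}(\theta;z_j\mid\mathcal H_j)-N/K.\tag{23}$$

Consider the event that a posterior sample given $\mathcal H_j$ equals $\theta$, while the mass in (20) is at most $e^{-c_0N}$. If the hints were independent of $\theta$ given $(\Gamma,S)$, this event would have probability at most $e^{-c_0N}$. By (22) and data processing, its actual probability is at most $(N/K+\ln2)/(c_0N)$. Since $\|\mu_j\|^2$ is the mean inner product of two posterior samples, (20) gives
$$\tilde{\mathbb E}\|\mu_j\|^2\le\varepsilon_0+\frac1{c_0K}+o(1).\tag{24}$$

**Step 5: posterior projections are nearly normal.** Hold $x'_j$ fixed and draw $\vartheta'$ from the posterior given $\mathcal H_j$. Let $\tau_j$ be the Kolmogorov distance between the law of $x_j'\cdot(\vartheta'-\mu_j)$ and $\mathcal N(0,1)$.

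Let $D_j$ be the expected divergence of the law of $x'_j$ given $\mathcal H_j$ from the standard Gaussian law. Given $\theta$, $\Gamma$ and the earlier samples, the earlier hints are independent of $z_j$. Convexity and the chain rule give
$$\sum_jD_j\le\tilde{\mathbb E}\log L_\theta(S)+\tilde{\mathbb E}\log\frac1{P_\theta(A_i)}=O(N+B).\tag{25}$$
For the last term, $P_\theta(A_i)$ is at least the probability of the prefix, and there are at most $2^{B+1}$ prefixes. Jensen's inequality bounds it by $\log(2^{B+1}/p_0)$.

For a 1-Lipschitz function $f$, the map $x'\mapsto\langle f(x'\cdot(\vartheta'-\mu_j))\rangle$ is $\sqrt{K/N}$-Lipschitz, by the covariance bound. Its Gaussian mean is within $\|\mu_j\|$ of $\mathbb Ef(\mathcal N(0,1))$, since $\big|\|\vartheta'-\mu_j\|-1\big|\le\|\mu_j\|$.

Apply the Gaussian Poincaré inequality and the Gaussian transportation inequality $W_2^2\le2\,\mathrm{KL}$ (Talagrand, 1996). For any $\varepsilon>0$, finitely many Lipschitz functions control Kolmogorov distance to the normal law up to $\varepsilon$. Hence
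$$\tilde{\mathbb E}\tau_j\le\varepsilon+C_\varepsilon\Big(\sqrt{K/N}\,\big(1+\sqrt{2D_j}\big)+\tilde{\mathbb E}\|\mu_j\|\Big).$$
Using (24), (25), $m_i\le N$ and $B=o(N^2)$, we obtain
$$\frac1N\sum_j\tilde{\mathbb E}\tau_j\le\varepsilon+C_\varepsilon\sqrt{\varepsilon_0+1/(c_0K)}+o(1).\tag{26}$$

**Step 6: the value of a remote sample.** For one sample, put
$$b=\mathbb E[Z\mid y,W],\qquad\chi(t)=\ell(t)e^{-bt},$$
where the conditional expectation is that of the scalar model. Let $G$ be an independent standard normal variable.

By Assumption 2, the function $P(t)=\mathbb E_G\,\ell(t+G)$ is log-concave. It satisfies $P(0)=1$ and $P'(0)=b$, so $P(t)\le e^{bt}$. For every shift $a$, therefore,
$$\mathbb E_G\,\chi(a+G)=e^{-ba+b^2/2}P(a-b)\le e^{-b^2/2}.\tag{27}$$

Since $\ell$ is monotone, restricting $G$ to a half-line gives $\mathbb E_G\,\chi(a+G)\ge\frac12e^{-|b|}\chi(a)$. Thus $\|\chi\|_\infty\le2e^{|b|-b^2/2}$. The function $\chi$ is log-concave, so its total variation is at most $2\|\chi\|_\infty$. Applying (27) with $a=x'_j\cdot\mu_j$ gives
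$$\big\langle\chi_j(x'_j\cdot\vartheta')\big\rangle\le e^{-b_j^2/2}\big(1+4e^{|b_j|}\tau_j\big),$$
where the average is over the posterior given $\mathcal H_j$.

The variational formula for relative entropy gives
$$\widetilde{\mathrm{MI}}(\theta;z_j\mid\mathcal H_j)\ge\tilde{\mathbb E}\Big[\log\chi_j(Z_j)-\log\big\langle\chi_j(x'_j\cdot\vartheta')\big\rangle\Big].$$
Substitute this into (23) and (21). The terms $\log\ell$ cancel, leaving
$$\tilde{\mathbb E}\Lambda_i\le\tilde{\mathbb E}\sum_j\Big(b_jZ_j-\frac{b_j^2}2\Big)+4\,\tilde{\mathbb E}\sum_je^{|b_j|}\tau_j+\frac NK.\tag{28}$$

Before conditioning on $E$, the pairs $(b_j,Z_j)$ are i.i.d. and sub-Gaussian, with $\mathbb E[bZ]=\mathbb Eb^2=2J$. Conditioning on an event of probability at least $p_0$ changes the mean of an i.i.d. sum with finite variance by $O(\sqrt N)$. The first term of (28) is therefore $m_iJ+o(N)$.

For the same reason, $\tilde{\mathbb E}\sum_je^{2|b_j|}\le CN$ for large $N$, with $C$ absolute. By Cauchy–Schwarz and $\tau_j\le1$, the second term of (28) is at most $C\big(N\sum_j\tilde{\mathbb E}\tau_j\big)^{1/2}$.

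In (26), choose $\varepsilon$ small, then $\varepsilon_0$ small and $K$ large. These choices do not depend on $p_0$. Then (28) gives
$$\tilde{\mathbb E}\Lambda_i\le m_iJ+\varepsilon'N/2+o(N),$$
which contradicts crossing.

**Step 7: federated risk.** With probability $1-o(1)$, nobody crosses and $\Gamma$ is the full transcript. Apply (20) to the party that outputs the classifier, or to any party if the server does. Two posterior samples given its data and the transcript are distinct with probability $1-o(1)$. Their inner product is then within $\varepsilon_0$ of $1-v$.

Use (3) with $\mu=(\sqrt{1-v},0)$, for which $\theta'\cdot\mu=1-v$ exactly. The posterior predictive probability is within $\zeta+o(1)$ of $p_v(\sqrt{1-v}\,W)$ in $L^2$, where $\zeta\to0$ as $\varepsilon_0\to0$. Every output classifier thus has average risk at least $\mathcal E(v)-\zeta-o(1)$.

Together with Step 2 and Lemma 1, this proves the theorem with $\Delta=\mathcal E(v)-\mathcal E(0)-\zeta>0$. For noiseless labels, $\mathcal E(1)=1/2$ and $\mathcal E(0)=0$, and we take $\zeta\le\eta$. □
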